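\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\rel}{\mathcal R}
\newcommand{\relo}{\mathcal Q}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\Inv}{\mathsf{Inv}}
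\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\ext}{\mathsf{\#ext}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ltw}{\mathrm{lt}}
\newcommand{\rtw}{\mathrm{rt}}
\newcommand{\Tw}{\mathsf{Tw}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the Number of Modular Clones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem $\#_p\CSP(\cH)$ asks for the number, modulo a prime $p$, of homomorphisms from a given relational structure to a fixed structure $\cH$. Gadget reductions between such problems correspond to primitive positive formulas whose quantifiers count modulo $p$. A set of relations closed under these formulas is called a $p$-modular clone.

In this paper we ask how many $p$-modular clones there are on a $d$-element set, and when they are described by polymorphisms. We show that their number is finite if $d=2$, countably infinite if $3\le d\le p$, and that of the continuum if $d>p$. Ordinary relational clones, in contrast, form a continuum for every $d\ge3$. For $d\le p$ every $p$-modular clone is a finitely generated relational clone. The same is true of $p$-modular clones that contain all unary relations, on a finite domain of any size, and of those on 3 elements that contain the constants and have no $p$-automorphic polynomial.
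\end{abstract}

\section{Introduction}

\subparagraph*{The Constraint Satisfaction Problem.}
Fix a finite relational structure $\cH$. The Constraint Satisfaction Problem $\CSP(\cH)$ asks whether an input structure has a homomorphism to $\cH$, and $\#\CSP(\cH)$ asks how many it has. The complexity of both problems depends only on the \emph{relational clone} $\ang\cH$, which consists of the relations with a primitive positive (pp-) definition in $\cH$ \cite{Jeavons,BD}. A relational clone is in turn determined by its polymorphisms. On a 2-element set there are countably many relational clones \cite{Post}. On any larger finite set there are continuum many \cite{JM}, so most of them are not finitely generated.

\subparagraph*{Modular counting.}
Let $p$ be a prime, and let $\#_p\CSP(\cH)$ be the problem of counting homomorphisms to $\cH$ modulo $p$. For this problem pp-definitions do not always yield reductions, because the number of witnesses of an existential quantifier may be divisible by $p$. Kazeminia and Bulatov \cite{KB} therefore replaced $\exists$ with the quantifier $\exists^{\equiv p}$, which asserts that the number of witnesses is nonzero modulo $p$. The relations definable in this way are called \emph{$p$-mpp-definable}, and they form the \emph{$p$-modular clone} $\ang\cH_p$. Adding such a relation to $\cH$ does not make $\#_p\CSP(\cH)$ harder.

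In general neither of $\ang\cH$ and $\ang\cH_p$ contains the other. For instance, the formula
\[
\exists^{\equiv2}y\ (\mathsf{NAND}(x_1,y)\wedge\mathsf{NAND}(x_2,y))
\]
defines $\mathsf{OR}(x_1,x_2)$, which is not pp-definable from $\mathsf{NAND}$. An example in the other direction is given in Section~\ref{sec:continuum}. Modular clones thus form a lattice of their own. We ask how large this lattice is, and when its members are determined by their polymorphisms and by finitely many relations. These questions do not seem to have been considered before.

\subparagraph*{Existing results.}
Faben and Jerrum \cite{FJ} showed that counting homomorphisms to a graph modulo $p$ only detects what is left of the graph after its automorphisms of order $p$ are eliminated. Bulatov and Kazeminia \cite{BK22} combined this idea with the structure of automorphisms of graph products to simulate pp-definitions over graphs without such automorphisms. Both the description of automorphisms and the simulation fail for general structures \cite{KB}.

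The work closest to ours is \cite{BK25}. It deals with 3-element structures and with \emph{$p$-conservative} ones, in which all unary relations are $p$-mpp-definable. Suppose that $\ang\cH_p$ has no Mal'tsev polymorphism. Then a certain projection of the relation that lists its ternary polymorphisms is not rectangular. As this projection is not known to be $p$-mpp-definable, a definable substitute is constructed in \cite{BK25}. On 3 elements the construction uses a computer-assisted case analysis. It succeeds unless $\cH$ has a \emph{$p$-automorphic polynomial}, that is, a binary polymorphism $f$ such that all the mappings $f(a,\cdot)$ are permutations of order $1$ or $p$, and not all of them are the identity.

Closure under other nonstandard quantifiers was studied by Bulatov and Hedayaty \cite{BH} for threshold and maximizing quantifiers, and by Lagerkvist and Nordh \cite{LN} for the uniqueness quantifier. Aichinger, Mayr, and McKenzie \cite{AMM}, building on \cite{Aichinger}, proved that a relational clone with a Mal'tsev polymorphism, or more generally an edge polymorphism, is finitely generated. A modular clone need not have a polymorphism of either kind.

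\subparagraph*{Our contribution.}
The answer depends on how the size of the domain compares with the modulus.

\begin{theorem}\label{the:number}
Let $p$ be a prime and $H$ a finite set with $d\ge2$ elements. The number of $p$-modular clones on $H$ is
\begin{enumerate}
\item[(1)] finite if $d=2$;
\item[(2)] countably infinite if $3\le d\le p$;
\item[(3)] $2^{\aleph_0}$ if $d>p$.
\end{enumerate}
Moreover, each of the statements ``every $p$-modular clone on $H$ is a relational clone'' and ``every $p$-modular clone on $H$ is finitely generated'' holds if and only if $d\le p$. All of this remains true for $p$-modular clones that contain the constant relations.
\end{theorem}

The positive part extends to the two classes of structures studied in \cite{BK25}.

\begin{theorem}\label{the:main}
Let $p$ be a prime and $\Gamma$ a finite or infinite set of relations on a finite set $H$. Suppose that one of the following holds:
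\begin{enumerate}
\item[(a)] $|H|\le p$;
\item[(b)] $\Gamma$ is $p$-conservative;
\item[(c)] $|H|=3$, and $\Gamma$ contains the constant relations and has no $p$-automorphic polynomial.
\end{enumerate}
Then there is a finite set of relations $\Gamma_0$ such that $\ang\Gamma_p=\ang{\Gamma_0}=\ang{\Gamma_0}_p$.
\end{theorem}

Hence there are at most countably many $p$-conservative modular clones on any finite set. Also, of the continuum of 2-modular clones with constants on 3 elements, all but countably many have a 2-automorphic polynomial.

Under (a), (b), or (c), ordinary existential quantifiers may be used freely in modular definitions. For $|H|<p$ this is easy to see by quantifying one variable at a time, but that argument fails in the other cases. In particular, the projection considered in \cite{BK25} is itself $p$-mpp-definable.

\begin{corollary}\label{cor:csp}
Let $\cH$ be a finite single-sorted structure whose set of relations satisfies (a), (b), or (c).
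\begin{enumerate}
\item[(1)] If $\rel$ is pp-definable in $\cH$, then $\#_p\CSP(\cH+\rel)$ is polynomial time reducible to $\#_p\CSP(\cH)$.
\item[(2)] $\ang\cH_p$ has a Mal'tsev polymorphism if and only if all its relations of arity at least 2 are rectangular.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{the:main} has two parts. Call tuples $\ba,\ba'$ \emph{twins} in a relation $\rel$ if the sets $\{b\mid(\ba,b)\in\rel\}$ and $\{b\mid(\ba',b)\in\rel\}$ are equal and nonempty. This definition involves a universal quantifier. We show in Section~\ref{sec:closure} that under (a), (b), or (c) it can nevertheless be replaced with a $p$-mpp-definition. Although the automorphisms of a power $\cH^m$ may be complicated, they act on the twin classes of each relation as automorphisms of a product of bipartite graphs, and such automorphisms can be described. In Section~\ref{sec:finite} we prove that every relational clone closed under taking twins is finitely generated, which extends the Mal'tsev case of \cite{AMM}. The argument gives no explicit bound on the arity of the generators. The remaining parts of Theorem~\ref{the:number} are proved in Section~\ref{sec:number}, where both lower bounds come from automorphic polynomials.

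\section{Preliminaries}

Throughout, $p$ is a prime, $H$ is a finite nonempty set, and $[n]=\{1,\dots,n\}$. The $i$th entry of a tuple $\ba$ is $\ba[i]$. Relations have positive arity. For a relation $\rel$ and a tuple $\ba$ shorter than its arity, let $\Ext_\rel(\ba)=\{\bb\mid(\ba,\bb)\in\rel\}$. The \emph{constant relations} are the unary relations $\{a\}$, $a\in H$. A \emph{partial equivalence} is an equivalence relation on a subset of the domain.

\subsection{Relational Clones and Modular Clones}

Let $\Gamma$ be a set of relations on $H$. A \emph{conjunctive formula} $\Phi(\bx,\by)$ over $\Gamma$ is a finite, possibly empty, conjunction of atoms that use relations from $\Gamma$ or equality. We also allow the atom ``false'', so that empty relations are always definable. Let $\ext_\Phi(\ba)$ be the number of tuples $\bb$ for which $\Phi(\ba,\bb)$ holds. The relations of the form
\[
\{\ba\mid\ext_\Phi(\ba)\ne0\}\qquad\text{and}\qquad\{\ba\mid\ext_\Phi(\ba)\not\equiv0\pmod p\}
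\]
make up the sets $\ang\Gamma$ and $\ang\Gamma_p$, respectively. If $\by$ is empty, we speak of a \emph{conjunctive definition}. The set $\Gamma$ is a \emph{relational clone} if $\ang\Gamma=\Gamma$, and a \emph{$p$-modular clone} if $\ang\Gamma_p=\Gamma$. A $p$-modular clone is \emph{finitely generated} if it equals $\ang{\Gamma_0}_p$ for a finite $\Gamma_0$.

\begin{lemma}[see \cite{BK22,KB}]\label{lem:strict}
For every $\Gamma$ the set $\ang\Gamma_p$ is a $p$-modular clone.
\end{lemma}

\begin{proof}
Let $\Phi$ define $\rel\in\ang\Gamma_p$. Take the conjunction of $p-1$ copies of $\Phi$ with disjoint sets of quantified variables. By Fermat's Little Theorem, its number of extensions is congruent to 1 on $\rel$ and to 0 outside $\rel$. Substituting this conjunction for an atom $\rel(\bx)$ in any formula does not change the counts modulo $p$.
\end{proof}

An operation on $H$ is a \emph{polymorphism} of $\Gamma$ if, applied coordinate-wise, it preserves every relation of $\Gamma$. We write $\Pol(\Gamma)$ for the set of polymorphisms of $\Gamma$, and $\Inv(F)$ for the set of relations preserved by all operations from $F$. By \cite{Geiger,BKKR}, $\Inv(\Pol(\Gamma))=\ang\Gamma$, and $\Pol(\Inv(F))$ is the \emph{clone} generated by $F$, that is, the closure of $F$ and the projections under composition.

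A relation is \emph{rectangular} if, however its coordinates are split into two nonempty parts, it contains $(\ba,\bb')$ whenever it contains $(\ba,\bb)$, $(\ba',\bb)$, and $(\ba',\bb')$. All relations of arity at least 2 in a relational clone are rectangular if and only if it has a \emph{Mal'tsev} polymorphism, that is, one satisfying $f(x,y,y)=f(y,y,x)=x$; see \cite{DR}.

\subsection{Relational Structures and Reduced Forms}

Structures are single-sorted and have finitely many elements and relations. For a structure $\cH$ with base set $H$, the sets $\ang\cH$ and $\ang\cH_p$ are generated by its relations, and $\cH+\rel$ is its expansion by $\rel$.

A \emph{pointed structure} $(\cK,\ba)$ is a structure with a nonempty tuple of distinguished elements, not necessarily distinct. Homomorphisms of pointed structures must respect these tuples. Two similar pointed structures are \emph{$p$-equivalent} if every pointed structure has the same number, modulo $p$, of homomorphisms to each of them.

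A \emph{$p$-automorphism} is an automorphism of order $p$. A \emph{reduction step} takes a $p$-automorphism $\pi$ of $(\cK,\ba)$ and passes to the substructure induced by its set $\Fix(\pi)$ of fixed points. Making such steps for as long as possible, we obtain a \emph{$p$-reduced form} of $(\cK,\ba)$. The next lemma is the modular version of Lov\'asz's theorem \cite{Lovasz}. We recall its proof.

\begin{lemma}[see \cite{FJ,GGR,BK22}]\label{lem:lovasz}
A reduction step produces a $p$-equivalent pointed structure. Two pointed structures are $p$-equivalent if and only if their $p$-reduced forms are isomorphic.
\end{lemma}

\begin{proof}
A $p$-automorphism $\pi$ permutes the homomorphisms to $(\cK,\ba)$. Those whose image is not contained in $\Fix(\pi)$ fall into orbits of size $p$, which proves the first statement.

Now let $(\cK,\ba)$ and $(\cL,\bb)$ be $p$-equivalent and have no $p$-automorphisms. The number of homomorphisms from $(\cG,\bx)$ is the sum of the numbers of injective homomorphisms from its quotients. By induction on the size of $\cG$, the numbers of injective homomorphisms from $(\cG,\bx)$ to our two structures are congruent. The number of injective endomorphisms of $(\cK,\ba)$ is the order of its automorphism group, which is not divisible by $p$. Hence $(\cK,\ba)$ has an injective homomorphism to $(\cL,\bb)$, and vice versa. As the structures are finite, they are isomorphic.
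\end{proof}

\section{Tools for Definability}

\subsection{A Test for Modular Definitions}

Let $\relo=\{\bq_1,\dots,\bq_r\}\subseteq H^k$ be nonempty and let $\bc\in H^k$. Define a $k$-tuple $\bu$ of elements of $H^r$ and a $k$-tuple $\bv$ of elements of $H^{r+p-1}$ by
\[
\bu[i]=(\bq_1[i],\dots,\bq_r[i]),\qquad
\bv[i]=(\bq_1[i],\dots,\bq_r[i],\bc[i],\dots,\bc[i]).
\]

\begin{proposition}\label{pro:test}
The tuple $\bc$ belongs to every relation from $\ang\cH_p$ that contains $\relo$ if and only if $(\cH^r,\bu)$ and $(\cH^{r+p-1},\bv)$ have isomorphic $p$-reduced forms. The relation $\relo$ is $p$-mpp-definable in $\cH$ if and only if this happens for no $\bc\notin\relo$.
\end{proposition}

\begin{proof}
Conjunctive formulas $\Phi(\bx,\by)$ without the atom ``false'' correspond to pointed structures $(\cG,\bx)$, once equal variables are identified. Put $P=\prod_{j\in[r]}\ext_\Phi(\bq_j)$. Then $(\cG,\bx)$ has $P$ homomorphisms to $(\cH^r,\bu)$ and $P\cdot\ext_\Phi(\bc)^{p-1}$ homomorphisms to $(\cH^{r+p-1},\bv)$. These numbers differ modulo $p$ exactly when the relation $p$-mpp-defined by $\Phi$ contains $\relo$ but not $\bc$. The first statement now follows from Lemma~\ref{lem:lovasz}. The second one holds because $\ang\cH_p$ contains $H^k$ and is closed under intersections.
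\end{proof}

In particular, $p$-mpp-definability in a given structure is decidable, and so is being $p$-conservative.

\subsection{Twins and Automorphisms of Products}

A \emph{bigraph} is a finite set of ordered pairs, called edges. Their first entries are the \emph{left vertices} and their second entries are the \emph{right vertices}. The two sides are treated as disjoint, and isomorphisms preserve them. By definition there are no isolated vertices. In the product $G_1\times\dots\times G_t$, the left (right) vertices are the tuples of left (right) vertices, and adjacency is coordinate-wise. The edges of the product can thus be viewed as tuples of edges. The empty product is a single edge.

Two vertices are \emph{twins} if they have the same neighborhood. A bigraph is \emph{thin} if no two distinct vertices are twins. Identifying twins in $G$ gives a thin bigraph $\overline G$, whose connected components correspond to those of $G$. A product of nonempty bigraphs is connected if and only if all the factors are. Two of its vertices are twins if and only if they are twins in every coordinate. A bigraph is \emph{prime} if it has at least two edges and is not isomorphic to a product of two bigraphs with at least two edges each.

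We view a relation $\rel$ of arity $n+1\ge2$ as a bigraph whose left vertices are $n$-tuples and whose right vertices are single elements. It gives rise to three further relations:
\begin{align*}
\pr(\rel)&=\{\ba\mid\ba\text{ is a left vertex}\},\\
\ltw(\rel)&=\{(\ba,\ba')\mid\ba,\ba'\text{ are left vertices and twins}\},\\
\rtw(\rel)&=\{(b,b')\mid b,b'\text{ are right vertices and twins}\}.
\end{align*}
Their arities are $n$, $2n$, and $2$.

The following lemma is a bipartite form of the classical description of automorphisms of direct products, see \cite{McKenzie,HIK,BK22}. We include a proof, which adapts the standard convexity argument for Cartesian products \cite{HIK}.

\begin{lemma}\label{lem:product}
Let $G=G_1\times\dots\times G_t$, where the $G_i$ are connected, thin, and prime, and let $\pi$ be an automorphism of $G$. Then there are a permutation $\sigma$ of $[t]$ and isomorphisms $\pi_i:G_i\to G_{\sigma(i)}$ such that $\pi(v)[\sigma(i)]=\pi_i(v[i])$ for every vertex $v$ and every $i\in[t]$.
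\end{lemma}

\begin{proof}
Let $v,v'$ be vertices on the same side of a connected thin bigraph, with neighborhoods $N(v),N(v')$. Put
\[
\delta(v,v')=\log\frac{|N(v)|\,|N(v')|}{|N(v)\cap N(v')|^2}\in[0,\infty].
\]
Let $\dist(v,v')$ be the least value of $\sum_j\delta(v_{j-1},v_j)$ over all sequences $v=v_0,\dots,v_s=v'$ of vertices on that side. It is finite by connectivity, and positive for $v\ne v'$ by thinness. Define the distance between two edges as the distance between their left ends plus the distance between their right ends. This metric is preserved by isomorphisms. In a product, $\delta$ is the sum of its values in the coordinates. Since the coordinates can be changed one at a time, the edges of $G$ satisfy
\[
\dist(e,e')=\sum_{i\in[t]}\dist(e[i],e'[i]).
\]

Call a set of edges \emph{convex} if, together with $e$ and $e'$, it contains every $g$ with $\dist(e,g)+\dist(g,e')=\dist(e,e')$. Such a set contains every edge that agrees in each coordinate with $e$ or $e'$. Hence it has the form $Z_1\times\dots\times Z_t$ with $Z_j\subseteq G_j$.

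A \emph{line of direction $i$} is the set of edges with prescribed values in all coordinates except the $i$th. Such a line $Z$ is convex and isomorphic to $G_i$. Therefore $\pi(Z)=Z_1\times\dots\times Z_t$, and as $G_i$ is prime, $\pi(Z)$ is contained in a line $Z'$. In the same way $\pi^{-1}(Z')$ is contained in a line. That line contains $Z$ and so equals $Z$. Thus $\pi$ maps lines onto lines.

Fix a line $Z$ of direction $i$. Let $\sigma(i)$ be the direction of $\pi(Z)$, and let $\pi_i:G_i\to G_{\sigma(i)}$ be the isomorphism given by the restriction of $\pi$ to $Z$. For any edge $e$, the unique point of $Z$ nearest to $e$ has $i$th coordinate $e[i]$. The isometry $\pi$ maps it to the point of $\pi(Z)$ nearest to $\pi(e)$. Hence $\pi(e)[\sigma(i)]=\pi_i(e[i])$. Since no coordinate of an edge determines another one, $\sigma$ is injective. Every vertex lies on an edge, so the formula also holds for vertices.
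\end{proof}

\section{Modular Definitions of Twins}\label{sec:closure}

The goal of this section is the following theorem.

\begin{theorem}\label{the:closure}
If $\Gamma$ satisfies condition (a), (b), or (c) of Theorem~\ref{the:main}, then $\ang\Gamma_p$ is closed under $\pr$, $\ltw$, and $\rtw$. In particular, it is a relational clone.
\end{theorem}

\subsection{Faithful Sets}

Fix a structure $\cH$. Let $\Tw(\cH)$ be the least set of relations that contains the relations of $\cH$ and is closed under conjunctive definitions, $\pr$, $\ltw$, and $\rtw$. To apply Proposition~\ref{pro:test}, we need to show that the reduced forms of powers of $\cH$ still determine these relations.

For $K\subseteq H^m$ and a relation $\rel$ on $H$, let $\rel[K]$ be the relation on $K$ that holds when $\rel$ holds in each of the $m$ coordinates. Let $\cH[K]$ be the substructure of $\cH^m$ induced by $K$. A nonempty set $K\subseteq H^m$ is \emph{faithful} if the following conditions hold for every $\rel\in\Tw(\cH)$ of arity at least 2.
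\begin{enumerate}
\item[(F1)] For every nonempty tuple $\ba$ over $K$ shorter than the arity of $\rel$,
\[
|\Ext_{\rel[K]}(\ba)|\equiv|\Ext_{\rel[H^m]}(\ba)|\pmod p.
\]
\item[(F2)] $\pr(\rel[K])=\pr(\rel)[K]$, \ $\ltw(\rel[K])=\ltw(\rel)[K]$, and $\rtw(\rel[K])=\rtw(\rel)[K]$.
\item[(F3)] Every connected component of $\overline{\rel[K]}$ has a decomposition $G_1\times\dots\times G_t$ in which each factor $G_i$ is \emph{controlled} by some $j\in[m]$. This means that, for the right vertices $b\in K$ whose twin classes lie in the component, the $G_i$-coordinate of the class of $b$ depends only on $b[j]$.
\end{enumerate}

The set $H^m$ is faithful. Indeed, $\rel[H^m]$ is the product of $m$ copies of the bigraph $\rel$. So every component of $\overline{\rel[H^m]}$ is a product of $m$ components of $\overline\rel$, the $j$th of which is controlled by $j$.

Conjunctive definitions commute with the passage from $\rel$ to $\rel[K]$ for every $K$. Therefore (F2) has two consequences for faithful sets. First, pp-definitions over $\Tw(\cH)$ commute with this passage as well: if a tuple over $K$ satisfies a pp-formula in every coordinate, then witnesses can be found in $K$. Second, if $K$ and $L$ are faithful, possibly in different powers of $H$, then every isomorphism $\cH[K]\to\cH[L]$ maps $\rel[K]$ onto $\rel[L]$ for all $\rel\in\Tw(\cH)$. This follows by induction on the construction of $\rel$.

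Let $K\subseteq H^m$ be faithful. A $p$-automorphism $\pi$ of $\cH[K]$ is \emph{anchored} if, for every partial equivalence $\lambda\in\Tw(\cH)$ and every class $C$ of $\lambda[K]$ with $\pi(C)=C$,
\begin{enumerate}
\item[(A1)] $C$ contains a fixed point of $\pi$; and
\item[(A2)] if $\lambda$ has a class with more than $p$ elements, then for all $b\in C$ and $j\in[m]$ there is a fixed point $b'\in C$ with $b'[j]=b[j]$.
\end{enumerate}

\begin{lemma}\label{lem:step}
If $K$ is faithful and $\pi$ is an anchored $p$-automorphism of $\cH[K]$, then $K'=\Fix(\pi)$ is faithful.
\end{lemma}

\begin{proof}
The set $K'$ is nonempty by (A1) for $\lambda=H^2$. If $\ba$ is a tuple over $K'$, then $\pi$ permutes $\Ext_{\rel[K]}(\ba)$ with orbits of size 1 or $p$, and the fixed tuples form $\Ext_{\rel[K']}(\ba)$. This gives (F1).

For every $\rel\in\Tw(\cH)$ of arity at least 2, $\pi$ induces an automorphism of $\overline{\rel[K]}$, which we also denote by $\pi$.

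\medskip
{\sc Claim 1.} Let $G$ be a component of $\overline{\rel[K]}$ with $\pi(G)=G$. There are a decomposition $G=G_1\times\dots\times G_t$ as in (F3) and a set $I\subseteq[t]$ such that the projection to $\prod_{i\in I}G_i$ restricts to an isomorphism on the subgraph induced by the fixed vertices of $G$. In particular, this subgraph is nonempty, connected, and thin, and has no isolated vertices.

\smallskip
\emph{Proof of Claim 1.} Factors of a controlled factor are controlled, so we may take all the $G_i$ to be prime. Let $\sigma$ and $\pi_i$ be given by Lemma~\ref{lem:product}. Since $\pi^p$ is the identity, the cycles of $\sigma$ have length 1 or $p$. Moreover, the composition of the $\pi_i$ along a cycle of length $p$ is the identity, and $\pi_i^p$ is the identity if $\sigma(i)=i$.

We show that $\pi_i$ itself is the identity if $\sigma(i)=i$. Let $\lambda$ consist of the pairs of right vertices of $\rel$ that lie in the same component. It is defined by the pp-formula asserting the existence of a walk of length $2|H|^m$, and the same formula defines the analogous relation for $\rel[K]$. Hence $\lambda\in\Tw(\cH)$, and the right vertices of $\rel[K]$ whose twin classes lie in $G$ form a class $C$ of $\lambda[K]$. Clearly $\pi(C)=C$.

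Let $j$ control $G_i$. Suppose that all classes of $\lambda$ have at most $p$ elements. Then $b[j]$ takes at most $p$ values on $C$, so $G_i$ has at most $p$ right vertices. By (A1), $\pi_i$ fixes one of them, and therefore all of them. If $\lambda$ has a larger class, then $\pi_i$ fixes all right vertices by (A2). In both cases $\pi_i$ is the identity, as $G_i$ is thin.

Let $I$ contain one index from each cycle of $\sigma$. A vertex $v$ is fixed if and only if $v[\sigma(i)]=\pi_i(v[i])$ for all $i$. So the coordinates of a fixed vertex in $I$ can be chosen freely and determine the other ones. Two fixed vertices are adjacent as soon as they are adjacent in the coordinates from $I$. \hfill$\blacksquare$

\medskip
{\sc Claim 2.} Let $\rel\in\Tw(\cH)$ and let $\ba$ be a nonempty tuple over $K$, not necessarily fixed by $\pi$. If $Z=\Ext_{\rel[K]}(\ba)\subseteq K^k$ is nonempty and $\pi(Z)=Z$, then $Z$ contains a fixed tuple.

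\smallskip
\emph{Proof of Claim 2.} Let $k=1$. The neighborhood of $\pi(\ba)$ is $\pi(Z)=Z$, so the twin class of $\ba$ is a fixed vertex of $\overline{\rel[K]}$. By Claim~1 it has a fixed neighbor. By (F2) this neighbor is a class of $\rtw(\rel)[K]$, and it is contained in $Z$. It has a fixed point by (A1).

Let $k>1$, and let $\rel'$ be obtained from $\rel$ by applying $\pr$ $k-1$ times. By (F2) the projection of $Z$ to its first coordinate is $\Ext_{\rel'[K]}(\ba)$, so it contains a fixed point $b$. The set $\Ext_{\rel[K]}(\ba,b)=\{\bz\mid(b,\bz)\in Z\}$ is nonempty and invariant under $\pi$, and we conclude by induction on $k$. \hfill$\blacksquare$

\medskip
Now fix $\rel$, and let $F$ be the subgraph of $\overline{\rel[K]}$ induced by the fixed vertices. By Claim~1 it is a thin bigraph, and its components are the subgraphs described there. Every vertex of $F$ is an invariant twin class. By Claim~2, applied to $\ltw(\rel)$ or $\rtw(\rel)$, this class contains a fixed vertex of $\rel[K]$.

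It follows that every fixed vertex of $\rel[K]$ has a fixed neighbor. So the vertices of $\rel[K']$ are exactly the fixed vertices of $\rel[K]$. Sending each of them to its twin class in $\rel[K]$ is a mapping onto the vertices of $F$ that preserves adjacency and non-adjacency. As $F$ is thin, two vertices are twins in $\rel[K']$ if and only if they are twins in $\rel[K]$. Thus (F2) for $K$ implies (F2) for $K'$. We have also identified $\overline{\rel[K']}$ with $F$, and (F3) follows from Claim~1.
\end{proof}

Call $\cH$ \emph{$p$-anchored} if, for every $m$ and every faithful $K\subseteq H^m$, every $p$-automorphism of $\cH[K]$ that has a fixed point is anchored.

\begin{proposition}\label{pro:anchored}
If $\cH$ is $p$-anchored, then $\Tw(\cH)\subseteq\ang\cH_p$.
\end{proposition}

\begin{proof}
Let $\relo\in\Tw(\cH)$ be nonempty. In the notation of Proposition~\ref{pro:test}, suppose that the $p$-reduced forms $(\cH[K],\bu)$ and $(\cH[L],\bv)$ are isomorphic. The automorphisms used in the reduction steps fix the distinguished elements, so $K$ and $L$ are faithful by Lemma~\ref{lem:step}. Therefore the isomorphism maps $\relo[K]$ onto $\relo[L]$. Since $\bu\in\relo[K]$, we get $\bv\in\relo[L]$, and hence $\bc\in\relo$. By Proposition~\ref{pro:test}, $\relo\in\ang\cH_p$.
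\end{proof}

\subsection{Small and Conservative Structures}

In this subsection and the next one, $K,\pi,\lambda,C$ are as in (A1) and (A2), and $\pi$ has a fixed point in $K$.

\begin{lemma}\label{lem:small}
If $|H|\le p$, or if every unary relation is a relation of $\cH$, then $\cH$ is $p$-anchored.
\end{lemma}

\begin{proof}
Let $|H|\le p$. Then (A2) is vacuous. If $\lambda=H^2$, then $C=K$ contains a fixed point by assumption. Otherwise all classes of $\lambda$ have fewer than $p$ elements. For $b\in C$, condition (F1) gives
\[
|C|\equiv\prod_{j\in[m]}|\Ext_\lambda(b[j])|\not\equiv0\pmod p,
\]
and (A1) follows.

Now let $\cH$ have all unary relations, and take $b\in C$ and $j\in[m]$. Choose a set $D$ that consists of one element from each class of $\lambda$ and contains $b[j]$. Every coordinate of $b$ satisfies $\exists y\,(\lambda(x,y)\wedge D(y))$, so there is $b'\in C\cap D[K]$. This element is unique, and therefore fixed by $\pi$. Since $b'[j]=b[j]$, both (A1) and (A2) hold.
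\end{proof}

\subsection{3-Element Structures}

\begin{lemma}\label{lem:three}
Let $\cH$ be a 3-element structure that has the constant relations and no 2-automorphic polynomial. Then $\cH$ is 2-anchored.
\end{lemma}

\begin{proof}
A faithful set contains witnesses for pp-formulas, so it contains the constant tuples $(a,\dots,a)$. These tuples are fixed by $\pi$. This gives (A1) and (A2) when $\lambda$ has only one class, and (A2) is vacuous for all other $\lambda$. If the classes of $\lambda$ are singletons, then $|C|=1$. So we may assume that $H=\{0,1,2\}$ and that $\lambda$ has classes $\{0,1\}$ and $\{2\}$.

Suppose that $C$ contains no fixed point. Let $\nu$ be the transposition of 0 and 1. We show that $\cH$ has the 2-automorphic polynomial that appears in \cite{BK25}, namely
\[
f(0,y)=f(1,y)=y,\qquad f(2,y)=\nu(y).
\]

Let $\cH'=\cH+\lambda$, let $\Phi(x,\by)$ be a conjunctive formula over $\cH'$, and put $F=\ext_\Phi$. Take $b\in C$ and count its extensions in $K$ for the relation $\lambda(z,x)\wedge\Phi(x,\by)$, where $z=b$. The involution $\pi$ acts on these extensions without fixed points, so their number is even. By (F1), $(F(0)+F(1))^sF(2)^{m-s}$ is even, where $s$ is the number of entries of $b$ in $\{0,1\}$. Hence
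\[
F(2)F(0)\equiv F(2)F(1)\pmod2.
\]
Writing pairs as words, we conclude that $(\cH'[H^2],20)$ and $(\cH'[H^2],21)$ are 2-equivalent.

Let $\tau$ be the permutation of $H^2$ that swaps $01$ and $10$ and fixes all other pairs. Put $L=H^2-\{01,10\}$ if $\tau$ is an automorphism of $\cH'[H^2]$, and $L=H^2$ otherwise. Let $\cL=\cH'[L]$. By Lemma~\ref{lem:lovasz}, $(\cL,20)$ and $(\cL,21)$ are 2-equivalent.

\medskip
{\sc Claim 1.} $\cL$ has an automorphism $\alpha$ that swaps $20$ and $21$ and preserves $\{02,12\}$.

\smallskip
\emph{Proof of Claim 1.} An automorphism of $\cL$ fixes $00,11,22$ and permutes the classes of $\lambda[L]$. So it either preserves both $\{20,21\}$ and $\{02,12\}$, or interchanges these two sets. If neither $(\cL,20)$ nor $(\cL,21)$ has a 2-automorphism, then Lemma~\ref{lem:lovasz} provides $\alpha$. Otherwise some 2-automorphism of $\cL$ fixes $20$ and $21$. By the choice of $L$ it is not $\tau$, so it swaps $02$ and $12$. Its conjugate by the automorphism $xy\mapsto yx$ is the required $\alpha$. \hfill$\blacksquare$

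\medskip
{\sc Claim 2.} There is a homomorphism $\rho:\cH^2\to\cH[L]$ that is the identity on $L$.

\smallskip
\emph{Proof of Claim 2.} We may assume that $L\ne H^2$. Then $\tau$ is anchored. Indeed, (A2) was checked above. Condition (A1) could only fail for a class equal to $\{01,10\}$, whereas every class in $H^2$ is a product of two sets. By Lemma~\ref{lem:step}, $L$ is faithful. Take the conjunctive formula with variables $x_e$, $e\in H^2$, that lists all tuples of all relations of $\cH^2$, and quantify $x_{01}$ and $x_{10}$ existentially. The assignment $x_e=e$, $e\in L$, satisfies the resulting formula in both coordinates. Witnesses in $L$ give the values $\rho(01)$ and $\rho(10)$. \hfill$\blacksquare$

\medskip
Let $g$ be the second coordinate of $\alpha\circ\rho$. It is a polymorphism of $\cH$ with $g(y,y)=y$, $g(2,y)=\nu(y)$, and $g(x,2)=2$. If $L=H^2$ and $\alpha$ fixes $01$ and $10$, then $g=f$. Otherwise one of $\tau,\alpha$ is an automorphism of $\cH^2$ that swaps $01$ and $10$ and preserves $\{20,21\}$. Its first coordinate $t$ is a polymorphism with $t(2,y)=2$ for all $y$, and $t(x,y)=y$ for $x,y\in\{0,1\}$. Then $g(t(x,y),y)=f(x,y)$. In both cases $f$ is a polymorphism of $\cH$, a contradiction.
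\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:closure}]
Condition (c) with $p\ge3$ is a special case of (a), so in (c) we assume $p=2$. Let $\Gamma_1$ consist of all unary relations from $\ang\Gamma_p$ and, for each binary operation that is not a polymorphism of $\Gamma$, one relation of $\Gamma$ that it does not preserve. This set is finite. Given $\rel\in\ang\Gamma_p$, let $\cH$ be the structure with relations $\Gamma_1\cup\{\rel\}$. It is $p$-anchored by Lemma~\ref{lem:small} or Lemma~\ref{lem:three}. By Proposition~\ref{pro:anchored} and Lemma~\ref{lem:strict}, the relations $\pr(\rel)$, $\ltw(\rel)$, and $\rtw(\rel)$ belong to $\ang\cH_p\subseteq\ang\Gamma_p$.
\end{proof}

\section{Finite Generation}\label{sec:finite}

The result of this section does not involve $p$.

\begin{theorem}\label{the:finite}
Let $\Delta$ be a relational clone on a finite set $H$ that is closed under $\ltw$. Then $\Delta=\ang{\{\relo\}}$ for a single relation $\relo$.
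\end{theorem}

If $\rel$ is rectangular, then $\ltw(\rel)$ is defined by $\exists y\,(\rel(\bx,y)\wedge\rel(\bx',y))$. So the theorem applies to all relational clones with a Mal'tsev polymorphism. For them it is due to \cite{AMM}. From \cite{Aichinger,AMM} we take the idea of comparing operations in lexicographic order, and the following order on words.

For nonempty words $u,v$ over a finite alphabet, write $u\preceq v$ if $v$ can be obtained from $u$ by repeatedly inserting a letter somewhere after an occurrence of the same letter. We need a variant of Higman's lemma \cite{Higman}.

\begin{lemma}[{\cite[Lemma 3.2]{AMM}}]\label{lem:higman}
The order $\preceq$ has no infinite antichains and no infinite descending chains.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the:finite}]
Let $\cC=\Pol(\Delta)$, and let $\cC_m$ be the set of its $m$-ary operations. We also view $\cC_m$ as a relation with coordinates indexed by $H^m$, the \emph{indicator predicate}. It is preserved by $\cC$, and therefore belongs to $\Delta$. For an $m$-ary operation $f$ and $c:[m]\to[n]$, put
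\[
f^c(x_1,\dots,x_n)=f(x_{c(1)},\dots,x_{c(m)}).
\]
Then $(f^c)^s=f^{s\circ c}$.

Order $H$ linearly and $H^m$ lexicographically. For $\bw\in H^m$, let $f|_\bw$ be the restriction of $f$ to the tuples strictly less than $\bw$. For $f\in\cC_m$ define
\[
E_\bw(f)=\{g(\bw)\mid g\in\cC_m,\ g|_\bw=f|_\bw\}.
\]
Put $N=2^{|H|}$, and let $\Omega$ be the finite set of all mappings from $\cC_N$ to subsets of $H$.

\medskip
{\sc Claim 1.} For every $\bw\in H^m$ there are $c:[m]\to[N]$ and $\varphi\in\Omega$ such that $E_\bw(f)=\varphi(f^c)$ for all $f\in\cC_m$.

\smallskip
\emph{Proof of Claim 1.} If $\bw$ is the least tuple, then $E_\bw$ is constant. Otherwise let $\rel\in\Delta$ be the projection of $\cC_m$ to the coordinates up to and including $\bw$, so that $E_\bw(f)=\Ext_\rel(f|_\bw)$. Let $e_1,\dots,e_m\in\cC_m$ be the projection operations. Choose $c$ such that $c(i)=c(j)$ if and only if $E_\bw(e_i)=E_\bw(e_j)$, and let $\alpha(j)$ be the least $i$ with $c(i)=c(j)$.

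For every $j$ the tuple $(e_j|_\bw,e_{\alpha(j)}|_\bw)$ belongs to $\ltw(\rel)$. This relation is in $\Delta$, so it is preserved by every $f\in\cC_m$. Applying $f$ to these $m$ tuples gives $(f|_\bw,f^\alpha|_\bw)\in\ltw(\rel)$, that is, $E_\bw(f)=E_\bw(f^\alpha)$. Finally, $\alpha=s\circ c$ for some $s:[N]\to[m]$, and we put $\varphi(h)=E_\bw(h^s)$. \hfill$\blacksquare$

\medskip
We regard a pair $(\bw,c)$, where $\bw\in H^m$ and $c:[m]\to[N]$, as a word of length $m$ over the alphabet $H\times[N]$. Let $\varphi\in\Omega$, and let $\cD$ be a clone with $\cD_N=\cC_N$. Define $W_\varphi(\cD)$ as the set of words $(\bw,c)$, of any length $m$, such that
\[
f|_\bw=g|_\bw\quad\text{implies}\quad\varphi(f^c)=\varphi(g^c)\qquad\text{for all }f,g\in\cD_m.
\]

{\sc Claim 2.} $W_\varphi(\cD)$ is upward closed with respect to $\preceq$.

\smallskip
\emph{Proof of Claim 2.} Let $(\bw,c)\in W_\varphi(\cD)$ have length $m$, and insert a copy of its $i$th letter at a later position. The new word is $(\bw\circ\gamma,c\circ\gamma)$, where $\gamma:[m+1]\to[m]$ sends every position to the position it comes from. If $\bx<\bw$, then $\bx\circ\gamma<\bw\circ\gamma$, because the first difference between the latter two tuples cannot be at the inserted position. So if $f,g\in\cD_{m+1}$ agree below $\bw\circ\gamma$, then $f^\gamma,g^\gamma\in\cD_m$ agree below $\bw$. Therefore $\varphi(f^{c\circ\gamma})=\varphi(g^{c\circ\gamma})$. \hfill$\blacksquare$

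\medskip
By Lemma~\ref{lem:higman}, each of the finitely many sets $W_\varphi(\cC)$ has finitely many minimal words. Let $M\ge|H|N$ bound their lengths, and put $\relo=\cC_M$ and $\cD=\Pol(\{\relo\})$. Then $\cC\subseteq\cD$. Applying an operation from $\cD_M$ to $e_1,\dots,e_M\in\relo$ shows that it belongs to $\cC_M$. Hence $\cD_k=\cC_k$ for all $k\le M$. So the minimal words of $W_\varphi(\cC)$ lie in $W_\varphi(\cD)$, and Claim~2 gives
\[
W_\varphi(\cC)\subseteq W_\varphi(\cD)\qquad\text{for all }\varphi\in\Omega.
\]

Suppose that $f\in\cD_m-\cC_m$. Choose $g\in\cC_m$ so that the least tuple $\bw$ with $f(\bw)\ne g(\bw)$ is as large as possible. Take $c$ and $\varphi$ from Claim~1. Since $E_\bw(h)$ depends only on $h|_\bw$, the word $(\bw,c)$ belongs to $W_\varphi(\cC)$, and hence to $W_\varphi(\cD)$. Therefore
\[
\varphi(f^c)=\varphi(g^c)=E_\bw(g).
\]
Let $\beta(j)$ be the first position of the word $(\bw,c)$ that carries the same letter as position $j$. The operation $f^\beta\in\cD_m$ depends on at most $|H|N\le M$ variables, so $f^\beta\in\cC_m$. Since $\bw\circ\beta=\bw$ and $c\circ\beta=c$, we obtain
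\[
f(\bw)=f^\beta(\bw)\in E_\bw(f^\beta)=\varphi(f^{c\circ\beta})=\varphi(f^c)=E_\bw(g).
\]
Thus some operation from $\cC_m$ agrees with $f$ on all tuples up to and including $\bw$. This contradicts the choice of $f$ and $g$. Hence $\cD=\cC$, and $\Delta=\Inv(\cC)=\ang{\{\relo\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
By Theorems~\ref{the:closure} and~\ref{the:finite}, $\ang\Gamma_p=\ang{\{\relo\}}$ for some $\relo$. Let $\Gamma_0=\Gamma_1\cup\{\relo\}$, where $\Gamma_1$ is the finite set from the proof of Theorem~\ref{the:closure}. Then $\ang{\Gamma_0}=\ang\Gamma_p$. The set $\Gamma_0$ satisfies the same condition (a), (b), or (c) as $\Gamma$, so $\ang{\Gamma_0}_p$ is a relational clone. Hence $\ang{\Gamma_0}\subseteq\ang{\Gamma_0}_p\subseteq\ang\Gamma_p$, and the three sets are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:csp}]
By Theorem~\ref{the:main}, $\ang\cH_p$ is a relational clone, which gives (2). It also follows that $\ang\cH\subseteq\ang\cH_p$. For (1), replace every constraint that uses $\rel$ as in the proof of Lemma~\ref{lem:strict}, and remove equalities by identifying variables. If the atom ``false'' appears, the answer is 0.
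\end{proof}

\section{Counting Modular Clones}\label{sec:number}

\subsection{2-Element Domains}

\begin{proposition}\label{pro:boolean}
There are finitely many $p$-modular clones on $\{0,1\}$.
\end{proposition}

\begin{proof}
By Theorem~\ref{the:closure}, every $p$-modular clone on $\{0,1\}$ is a relational clone closed under $\ltw$. By Post's classification \cite{Post}, all but finitely many Boolean relational clones, up to swapping 0 and 1, contain the relation $\mathsf{OR}=\{01,10,11\}$ and are preserved by the operation $\vee$. Such a relational clone contains
\[
\rel(x_1,x_2,y)=\mathsf{OR}(x_1,y)\wedge\mathsf{OR}(x_2,y).
\]
It does not contain $\ltw(\rel)$, because $(1,0,0,0)$ and $(0,1,0,0)$ belong to $\ltw(\rel)$, while $(1,1,0,0)$ does not.
\end{proof}

\subsection{Automorphic Polynomials of Higher Arity}

Extending the terminology of \cite{BK25}, call an operation $f(y_1,\dots,y_k,x)$ \emph{automorphic} if $f(b_1,\dots,b_k,\cdot)$ is a permutation of $H$ for all $b_1,\dots,b_k\in H$.

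\begin{lemma}\label{lem:automorphic}
If $f$ is automorphic, then $\Inv(\{f\})$ is a $p$-modular clone for every prime $p$.
\end{lemma}

\begin{proof}
Let $\rel$ be $p$-mpp-defined by a formula $\Phi$ over $\Inv(\{f\})$, and let $\bb_1,\dots,\bb_k,\ba\in\rel$. Extend each $\bb_i$ to a satisfying assignment $\bb'_i$ of $\Phi$. The mapping $\bz\mapsto f(\bb'_1,\dots,\bb'_k,\bz)$ acts by a permutation in each coordinate and preserves the set of satisfying assignments. So it permutes this set, and it maps the extensions of $\ba$ bijectively onto those of $f(\bb_1,\dots,\bb_k,\ba)$. The latter tuple therefore belongs to $\rel$.
\end{proof}

The next proof uses controlled transpositions. Gu \cite{Gu} used gates of this kind, with a similar parity argument, to construct a class of reversible gates that is not finitely generated.

\begin{proposition}\label{pro:infinite}
If $|H|\ge3$, then infinitely many $p$-modular clones on $H$ contain the constant relations.
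\end{proposition}

\begin{proof}
Let $0,1,2\in H$ and let $\nu$ be the transposition of 0 and 1. Put $f_k(y_1,\dots,y_k,x)=\nu(x)$ if $y_1=\dots=y_k=2$, and $f_k(y_1,\dots,y_k,x)=x$ otherwise. This operation is automorphic and preserves the constant relations. By Lemma~\ref{lem:automorphic} it suffices to show that the $f_k$ generate different clones.

Let $\chi(x)=1$ if $x=2$, and $\chi(x)=0$ otherwise. Consider the operations
\[
(x_1,\dots,x_n)\mapsto\nu^{\,h(\chi(x_1),\dots,\chi(x_n))}(x_i),
\]
where $i\in[n]$ and $h$ is a polynomial over $\mathrm{GF}(2)$ of degree at most $k$. Since $\chi\circ\nu=\chi$, they form a clone, and this clone contains $f_k$. Suppose that it contains $f_\ell$. Applying $\chi$ to the value of $f_\ell$ shows that $i$ is the last position. Substituting $x=0$ gives $h(z_1,\dots,z_\ell,0)=z_1\cdots z_\ell$ on $\{0,1\}^\ell$. Hence $\ell\le k$.
\end{proof}

\subsection{Domains with More Than $p$ Elements}\label{sec:continuum}

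Let $|H|>p$. Choose $B\subset H$ with $|B|=p$ and an element $*\in H-B$, and put $D=B\cup\{*\}$. For $n\ge3$ let
\[
\rel_n=\{\ba\in D^n\mid\text{the number of entries of $\ba$ that lie in $B$ is $1$ or $n-1$}\}.
\]
The pattern $\{1,n-1\}$ is taken from Pippenger's antichain of Boolean functions \cite{Pippenger}. For $S\subseteq\{3,4,\dots\}$, let $\Gamma_S$ consist of the constant relations and the $\rel_n$ with $n\in S$.

Let $f(*,\cdot)$ permute $B$ cyclically and fix the other elements, and let $f(a,\cdot)$ be the identity for $a\ne*$. Then $f$ is a $p$-automorphic polynomial of $\Gamma_S$, and by Lemma~\ref{lem:automorphic} also of $\ang{\Gamma_S}_p$.

\begin{proposition}\label{pro:continuum}
$\rel_n\in\ang{\Gamma_S}_p$ if and only if $n\in S$. On the other hand, $\rel_n\in\ang{\Gamma_{\{3\}}}$ for all $n\ge3$.
\end{proposition}

\begin{proof}
Suppose that $n\notin S$ and that a formula $\Phi(\bx,\by)$ over $\Gamma_S$ $p$-mpp-defines $\rel_n$. Remove the equalities that involve quantified variables by substitution. No equality between distinct free variables and no constant relation on a free variable can remain, since none of these holds on all of $\rel_n$. Replace every quantified variable restricted by a constant relation with its value. A quantified variable that occurs in no atom contributes the factor $|H|$. This factor must be nonzero modulo $p$, so the variable can be dropped. Any other quantified variable $y$ ranges over $D$, and the values from $B$ are interchangeable for it. The assignments with $y\in B$ thus contribute a multiple of $p$, and we may replace $y$ with $*$.

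Hence $\rel_n$ is a conjunction of atoms $\rel_k(\dots)$, $k\in S$, whose arguments are free variables and elements of $D$. Consider one such atom. Let $c_i$ be the number of occurrences of $x_i$ in it, and let $c_0$ be the number of its arguments that are elements of $B$. For $\bx\in D^n$, let $\xi_i=1$ if $x_i\in B$ and $\xi_i=0$ otherwise. The atom says that
\[
\ell(\xi)=c_0+\sum_{i\in[n]}c_i\xi_i\in\{1,k-1\}.
\]
It holds for all the unit vectors $u_i$ and their complements $\bar u_i$.

\smallskip
{\sc Case 1.} All of $c_1,\dots,c_n$ are positive.

Since $n\ge3$, we have $\ell(u_j)<\ell(\bar u_i)$ for $i\ne j$. So $\ell(u_j)=1$ and $\ell(\bar u_i)=k-1$ for all $i,j$. This gives $c_0=0$, $c_1=\dots=c_n=1$, and $k=n$, contradicting $n\notin S$.

\smallskip
{\sc Case 2.} At least two of $c_1,\dots,c_n$ are positive and at least one is zero.

Say, $c_1,c_2>0$ and $c_3=0$. Then $\ell(u_3)<\ell(u_1)<\ell(\bar u_3)$ are three different members of $\{1,k-1\}$, which is impossible.

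\smallskip
{\sc Case 3.} At most one of $c_1,\dots,c_n$ is positive.

Every $\xi_i$ takes both values on $\rel_n$, so the atom holds on all of $D^n$.

\smallskip
Thus every atom falls under Case~3, and $D^n\subseteq\rel_n$, a contradiction.

For the second statement, note that $\rel_n$ is the preimage of a Boolean relation under $\bx\mapsto\xi$, and $\rel_3$ is the preimage of the Not-All-Equal relation. The latter, together with the two Boolean constants, pp-defines every Boolean relation \cite{Post}. Such a definition lifts to $H$. Indeed, the condition that $x_1,x_2\in D$ and $\xi_1=\xi_2$ is expressed by $\exists z\,(\rel_3(x_1,x_1,z)\wedge\rel_3(x_2,x_2,z))$, and the two constants are expressed by $x=*$ and $\rel_3(x,*,*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:number}]
Let $d\le p$. By Theorem~\ref{the:main}, every $p$-modular clone on $H$ is a relational clone and is finitely generated, so there are at most countably many of them. Propositions~\ref{pro:boolean} and~\ref{pro:infinite} now give (1) and (2).

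Let $d>p$. By Proposition~\ref{pro:continuum} the modular clones $\ang{\Gamma_S}_p$ are pairwise different. As there are only countably many relations on $H$, this gives (3). By the same proposition, $\ang{\Gamma_{\{3\}}}_p$ is not a relational clone. If $S$ is infinite, then every finite subset of $\ang{\Gamma_S}_p$ lies in $\ang{\Gamma_{S'}}_p$ for a finite $S'\subset S$, so $\ang{\Gamma_S}_p$ is not finitely generated.

All the modular clones used in the lower bounds and counterexamples contain the constant relations, which proves the last statement of the theorem.
\end{proof}

\end{document}
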